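# Recovery of Multiple Systems with Homogeneous Rates: Optimal Policies and Complexity Across All Rate Ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the recovery problem of Gehlot, Sundaram and Ukkusuri, in which $N$ damaged components lose health unless a controller targets them, and the goal is to maximize the weight of the components restored to full health. We assume a common repair rate $\Delta_{inc}$ and a common deterioration rate $\Delta_{dec}$, and we cover the range $\Delta_{dec}<\Delta_{inc}<(N-1)\Delta_{dec}$ that those authors left open. For equal weights, we give two explicit policies. The first is optimal whenever $\Delta_{dec}\ge\Delta_{inc}$, without the divisibility assumptions needed earlier. The second is optimal for every ratio of the rates when the initial health values differ by multiples of $\Delta_{inc}+\Delta_{dec}$. For arbitrary initial health values and any fixed rational ratio, we give an exact algorithm that is polynomial for equal weights and pseudo-polynomial for integer weights. When the ratio is part of the input, the problem is strongly NP-hard in the open range, even with equal weights.

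## I. Introduction

After a disaster or an attack, damaged components may keep degrading while they wait for a repair crew. Gehlot, Sundaram and Ukkusuri [1] model this by health values in $[0,1]$, with both endpoints absorbing. At each time step the targeted component gains $\Delta_{inc}$ and the others lose $\Delta_{dec}$.

For homogeneous rates, they identify optimal policies at two extremes. Healthiest-first is optimal if the weights are equal and both $\Delta_{dec}$ and every initial distance from full health are positive integer multiples of $\Delta_{inc}$ [1, Thm. 3]. With unequal weights, it is then within a factor $w_{max}/w_{min}$ of optimal [1, Cor. 2]. If $\Delta_{inc}>(N-1)\Delta_{dec}$, it is optimal to target the least healthy component of a suitable subset [1, Thm. 5]. They show that both rules can fail when $\Delta_{dec}<\Delta_{inc}<(N-1)\Delta_{dec}$, and leave that range open.

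### Contributions of this paper

All our theorems assume homogeneous rates. Write $\rho=\Delta_{inc}/\Delta_{dec}$ and $r=\lceil\rho\rceil$.

First, for equal weights and $\rho\le1$, we give an optimal policy that needs neither divisibility assumption of [1, Thm. 3] (Theorem 1).

Second, for equal weights and every $\rho>0$, we give an optimal feedback policy when the initial health values differ by multiples of $\Delta_{inc}+\Delta_{dec}$ (Theorem 2). Within a computable subset, it targets the healthiest component unless the $r$ weakest cannot wait. For arbitrary health values, rounding gives a sequence that repairs at most $r+1$ components fewer than the optimum. The loss is at most one if the initial values lie in $[(2r+1)\Delta_{dec},\,1-r\Delta_{inc})$ (Corollary 1).

Third, for every fixed rational $\rho$ and arbitrary initial health values, we solve the problem exactly, in time polynomial in the input length and the sum of the integer weights (Theorem 3).

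Fourth, the problem is strongly NP-hard in the open range, even with equal weights and initial values in the above interval (Theorem 4). Unless P = NP, the restrictions in Theorems 2 and 3 therefore cannot both be removed, and the loss of one component cannot be avoided in polynomial time.

### Relationship to existing literature

The model of [1] was extended to precedence and time constraints in [2], and to several repair agencies in [3]. The explicit policies in those papers concern the same two extremes. The NP-hardness theorem of [2] is for the problem with precedence constraints; ours uses none.

Processing short jobs first is classical for linearly deteriorating jobs with a common rate [4]. Step deterioration is known to make scheduling NP-hard [5], but there the penalties are job-dependent data, whereas here they arise only from rounding to whole time steps. A loosely related hardness proof, for a tardy-jobs problem and also organized in periods, appears in [6].

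We use the earliest-due-date rule [7] and the processor-demand viewpoint of real-time scheduling [8]. The idea of postponing urgent work for as long as possible also comes from that area [9].

## II. Problem Statement

The components, or *nodes*, form the set $\mathcal V=\{1,\dots,N\}$. Node $j$ has weight $w^j\ge0$ and health $v^j_t$ at time $t\in\mathbb N=\{0,1,\dots\}$, with $v_0^j\in(0,1)$. Let $\Delta_{inc},\Delta_{dec}\in(0,1]$. A node is *live* if its health is in $(0,1)$. If $u_t$ is the node targeted at time $t$, a live node evolves by
$$
v^j_{t+1}=\begin{cases}\min(1,v^j_t+\Delta_{inc})&\text{if }u_t=j,\\ \max(0,v^j_t-\Delta_{dec})&\text{otherwise.}\end{cases}
$$
A node with health $1$ is *repaired* and a node with health $0$ has *failed*. Both states are permanent.

**Problem 1.** Find a control sequence $u_0,u_1,\dots$ that maximizes the total weight of the repaired nodes.

A set is *repairable* if some sequence repairs all its nodes. A sequence is *non-jumping* if it never leaves a node before repairing it. In complexity statements, the data are rational.

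We measure health in units of $\Delta_{dec}$. Put
$$
h_j=v_0^j/\Delta_{dec},\qquad H=1/\Delta_{dec},\qquad a=1+\rho .
$$
Then $r<a\le r+1$ and $\rho\le H$. Until it is absorbed, a node targeted $k$ times in the first $t$ steps has scaled health $h_j+ak-t$. In particular, a sequence that repairs a node still does so if that node's initial health is raised.

## III. Optimal Control Policies for $\Delta_{dec}\ge\Delta_{inc}$

We use [1, Thm. 1]: when $\Delta_{dec}\ge\Delta_{inc}$, every repairable set is repaired by a non-jumping sequence.

For a live node $j$ with current health $v^j$, let $s_j=\lceil(1-v^j)/\Delta_{inc}\rceil$ be the number of steps needed to repair it. Call $j$ *admissible* if another live node has health greater than $s_j\Delta_{dec}$.

**Theorem 1.** Suppose the weights are equal and $\Delta_{dec}\ge\Delta_{inc}$. The following non-jumping policy is optimal for all initial health values. At time $0$ and after each repair, choose an admissible node with the smallest $s_j$, breaking ties in favor of the *least* healthy. If no node is admissible, choose any live node.

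*Proof.* By induction, it suffices to show that the first choice begins an optimal sequence. Let $x$ be the optimal number of repairs. A node is admissible exactly when it begins a non-jumping sequence with at least two repairs. This settles the case $x\le2$.

Let $x\ge3$. Among *all* nodes, let $i$ minimize $s_i$, with ties broken toward lower health. We show that $i$ begins an optimal sequence. It is then admissible, so the policy chooses $i$ or a node of equal health.

Put $p_j=(1-v_0^j)/\Delta_{inc}$, $\gamma=1/\rho\ge1$ and $P=1/\Delta_{inc}$. A node $j$ first targeted at time $S$ is live exactly when $p_j+\gamma S<P$, and it then takes $\lceil p_j+\gamma S\rceil$ steps. Starting earlier therefore never hurts.

Take an optimal non-jumping order $U$ of $x$ nodes that begins with $j\ne i$, and let $m=s_j-s_i\ge0$. If $i$ is not in $U$, replace $j$ by $i$. Otherwise, exchange the two nodes. Let $S$ be the starting time of $i$ in $U$, and $S'$ that of $j$ in the new order. The nodes between them start no later than before, and $S'\le S-m$. It remains to show that $j$ is live at $S'$ and finishes no later than $i$ did.

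Put $z=p_i+\gamma S$ and $z'=p_j+\gamma S'$. If $m=0$, the tie-breaking gives $p_j\le p_i$, so $z'\le z$ and we are done. If $m\ge1$, then $p_j-p_i<m+1$, so
$$
z'<z+m+1-(S-S')\le z+1 .
$$
Hence $S'+\lceil z'\rceil\le S+\lceil z\rceil$. To prove $z'<P$, note that $x\ge3$ leaves two cases.

- Some node lies between $j$ and $i$ in $U$. The first such node now starts $m$ steps earlier and takes at least $m$ fewer steps. Thus $S-S'\ge2m\ge m+1$, and $z'<z<P$.
- Some node follows $i$ in $U$. It is live at time $S+\lceil z\rceil$, so $P>\gamma(S+\lceil z\rceil)\ge1+z>z'$. ∎

**Example 1.** Admissibility cannot be omitted. Let $\Delta_{inc}=\Delta_{dec}=0.2$ and $v_0=(0.78,0.4)$. Node 1 needs only two steps, but node 2 fails during them. Starting with node 2 repairs both.

## IV. Optimal Control Policies for Arbitrary Ratios

We first describe control sequences by their repair times. We then derive the feedback policy and the exact algorithm from this description.

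### A. Repair plans

Define
$$
f_j(t)=\min\{k\in\mathbb N:h_j+ak>t\},\qquad g_j(t)=\left\lceil\frac{t+H-h_j}{a}\right\rceil\ge1 .
$$
These are the numbers of steps that node $j$ needs in order to be live, respectively to reach full health, at time $t$. Both functions are nondecreasing, and $f_j(t)>0$ exactly when $h_j\le t$. The definitions also give:

- **(F1)** $f_j(t)\le g_j(c)$ if $t<c+H$.
- **(F2)** $f_j(t+s)\le f_j(t)+1$ if $0\le s\le r$.
- **(F3)** $g_j(t)\le g_j(t+r+1)-1$. The same holds for $f_j$ if $h_j\le t+r+1$.

**Definition 1.** A *plan* for $\mathcal Z\subseteq\mathcal V$ is a vector $c\in\mathbb N^{\mathcal Z}$. Its *demands* are
$$
D_j(t)=\begin{cases}f_j(t)&\text{if }t<c_j,\\ g_j(c_j)&\text{if }t\ge c_j.\end{cases}
$$
The plan is *feasible* if $\sum_{j\in\mathcal Z}D_j(t)\le t$ for all $t\in\mathbb N$. A time $t\ge1$ at which equality holds is *tight*. A *minimal plan* is a feasible plan with the least $\sum_jc_j$.

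By (F1), each $D_j$ is nondecreasing. Since $a\,g_j(c_j)\ge c_j+H-h_j$, we also have, for any $K$,
$$
K+g_j(c_j)\le c_j\quad\Longrightarrow\quad \rho\,g_j(c_j)\ge K+H-h_j. \tag{1}
$$

**Lemma 1.** The repair times of a sequence that repairs $\mathcal Z$ form a feasible plan. Conversely, for each feasible plan, some sequence repairs every $j\in\mathcal Z$ by time $c_j$. This sequence may begin with any node $i\in\mathcal Z$ that has $D_i(t)\ge1$ at all tight times.

*Proof.* A node repaired at time $c_j$ is targeted at least $D_j(t)$ times in the first $t$ steps. This proves the first claim.

For the converse, give node $j$ unit tasks, of which $D_j(t)$ are due by time $t$. Unit tasks executed in order of due date from time $t_0$ are all on time if, for each $t$, at most $\max(t-t_0,0)$ of them are due by $t$. Apply this with $t_0=0$. If $k_j(t)$ counts the steps given to $j$ before time $t$, then $h_j+ak_j(t)-t$ is positive for $t<c_j$ and is at least $H$ at $t=c_j$. So $j$ is repaired by time $c_j$.

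For the last claim, execute the first task of $i$ first. At most $t-1$ of the remaining tasks are due by any $t\ge1$, so we can take $t_0=1$. ∎

**Lemma 2.** A minimal plan has the following properties.

(a) For each $t\in\mathbb N$, at most $r$ nodes satisfy $h_j\le t\le c_j$.

(b) If $c_j\le c_i$ and $c_j<h_j$, then $h_i-h_j<\rho r$.

*Proof.* In each part we assume otherwise and construct a feasible plan $c'$, with demands $D'$, that has a smaller sum.

(a) Suppose $r+1$ nodes satisfy $h_j\le t\le c_j$. Each has $D_j(t)\ge1$, so $t\ge r+1$. Subtract $r+1$ from every entry of $c$ that is at least $t$.

The demands at times $s<t-r-1$ do not change. For $s\ge t-r-1$, every node has $D'_j(s)\le D_j(s+r+1)$. By (F3), this inequality is strict for the $r+1$ given nodes. Hence $\sum_jD'_j(s)\le s$.

(b) Suppose $\eta=h_i-h_j\ge\rho r$, and let $m=\lfloor\eta/\rho\rfloor$. Since $m\ge r\ge\rho$, we have $\rho m\le\eta\le am$. By (1) with $K=0$, we have $c_j\ge g_j(c_j)\ge(H-h_j)/\rho>m$. Set $c'_i=c_j-m$ and $c'_j=c_i$. The bounds on $\eta$ give
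$$
g_i(c_j-m)\le g_j(c_j)-m,\qquad f_j\le f_i+m,\qquad g_j\le g_i+m .
$$

For $t<c_j-m$, the demands do not change. For $t\ge c_j$, we have $D'_i(t)\le D_j(t)-m$ and $D'_j(t)\le D_i(t)+m$.

For $c_j-m\le t<c_j$, we have $D'_j(t)=f_j(t)=0$ and $D'_i(t)\le D_j(c_j)-m$. Every other demand is at most its value at time $c_j$. The total is therefore at most $c_j-m\le t$. ∎

We next give a test for a prescribed order of repairs. For a set $\mathcal Y$, let $F_{\mathcal Y}$ be the sum of $f_j$ over its $\min(r,|\mathcal Y|)$ least healthy nodes. Let $\theta(\mathcal Y)$ be its $(r+1)$-th smallest value of $h_j$, or $\infty$ if $|\mathcal Y|\le r$.

**Definition 2.** Given an order $j_1,\dots,j_n$ of $\mathcal Z$, put $\mathcal Y_k=\{j_{k+1},\dots,j_n\}$ and $K_0=0$. For $k=1,\dots,n$, let $\hat c_k$ be the least $c\in\mathbb N$ such that
$$
c<\theta(\mathcal Y_{k-1})\quad\text{and}\quad K_{k-1}+g_{j_k}(c)+F_{\mathcal Y_k}(t)\le t\ \text{ for all integers }t\ge c, \tag{2}
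$$
and put $K_k=K_{k-1}+g_{j_k}(\hat c_k)$. The order *passes* if all $\hat c_k$ exist and $F_{\mathcal Z}(t)\le t$ for all $t\in\mathbb N$.

This recursion is monotone: lowering $K_{k-1}$ preserves the existence of $\hat c_k$ and does not raise $K_k$.

**Lemma 3.** If an order passes, then $c_{j_k}=\hat c_k$ is a feasible plan. Every order in which the entries of a minimal plan are nondecreasing passes. The test takes polynomial time.

*Proof.* Suppose an order passes, and fix $t$. Let $k$ be the largest index with $\hat c_k\le t$, or $0$ if there is none. The first $k$ nodes have total demand at most $K_k$. If $k<n$, then $t<\hat c_{k+1}<\theta(\mathcal Y_k)$, so the other nodes have total demand $F_{\mathcal Y_k}(t)$. Feasibility follows from (2), or from $F_{\mathcal Z}(t)\le t$ if $k=0$.

Now take a minimal plan with sorted entries $c^*_1\le\dots\le c^*_n$. Put $c_0^*=0$ and $K^*_k=\sum_{l\le k}g_{j_l}(c^*_l)$. Lemma 2(a) gives $c^*_k<\theta(\mathcal Y_{k-1})$ for $k\ge1$. Since $r-1<H$, (F1) gives $D_j(t)\ge f_j(t)$ for $j\in\mathcal Y_k$ and $c^*_k\le t\le c^*_k+r-1$. Hence
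$$
K^*_k+F_{\mathcal Y_k}(t)\le t
$$
at these $r$ times. By (F2), $F_{\mathcal Y_k}(t+r)\le F_{\mathcal Y_k}(t)+r$, so the inequality holds for all $t\ge c_k^*$. The case $k=0$ is the condition on $F_{\mathcal Z}$. By induction, $c_k^*$ satisfies (2) and $K_k\le K_k^*$, so the order passes.

For the running time, (F2) shows that (2) need only be checked at $t=c+l$ with $0\le l<\max(1,\min(r,|\mathcal Y_k|))$. The condition on $F_{\mathcal Z}$ reduces in the same way. Write $c=az+\phi$ with $z\in\mathbb Z$ and $0\le\phi<a$. Then $g_j(c)=z+\lceil(\phi+H-h_j)/a\rceil$, and
$$
f_j(c+l)=\begin{cases}0&\text{if }c<h_j-l,\\ z+1+\lfloor(\phi+l-h_j)/a\rfloor&\text{otherwise.}\end{cases}
$$
Split the ranges of $c$ and $\phi$ at the $O(N^2)$ breakpoints of these expressions. On each pair of pieces, minimizing $c$ subject to (2) is an integer linear program in the two variables $c,z$. Integer programs with a fixed number of variables are solvable in polynomial time [10].

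Finally, $K_k\le\hat c_k$. If $\theta(\mathcal Y_{k-1})$ is finite, then $\hat c_k<H$. Otherwise (2) has at most $r$ terms $f_j$ or $g_j$, each at most $(t+H)/a+1$, so it holds for every $c\ge a(K_{k-1}+H+r)/(a-r)$. Thus all numbers have polynomial length. ∎

### B. An optimal feedback policy for homogeneous weights

**Definition 3.** The *threshold policy* on $\mathcal Z$ acts as follows. Let $y_1\le\dots\le y_n$ be the current health values of the live nodes of $\mathcal Z$. If
$$
y_k\le k\,\Delta_{dec}\quad\text{for some }1\le k\le\min(r,n-1), \tag{3}
$$
target a least healthy one of these nodes. Otherwise, target a healthiest one.

We now state the main policy result, which places no condition on the ratio of the rates.

**Theorem 2.** Suppose the initial health values differ by integer multiples of $\Delta_{inc}+\Delta_{dec}$. If $\mathcal Z$ is repairable, then the threshold policy on $\mathcal Z$ repairs it.

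Let $x$ be the largest number such that the $x$ healthiest nodes, in decreasing order of health, pass the test of Definition 2. Then $x$ is computable in polynomial time. If the weights are equal, the threshold policy on these $x$ nodes is optimal for Problem 1.

*Proof.* Take a minimal plan for $\mathcal Z$. Suppose $h_i=h_j+am$ with $m\in\mathbb N$, but $c_j<c_i$. Exchange $c_i$ and $c_j$. Before the old time $c_j$, the demands do not change. From then on, $D'_i=D_j-m$ and $D'_j\le D_i+m$. The new plan is therefore also minimal. Hence, for any listing of $\mathcal Z$ by decreasing health, some minimal plan is nondecreasing along the list. Fix such a plan, and let node $1$ be first in the list. It may be any prescribed healthiest node.

We show that Lemma 1 permits the policy's first action.

*Case 1: (3) holds for some $k$.* Since $k\le n-1$, there are $k$ nodes other than node $1$ with $h_j\le k$. Each has $D_j(k)\ge1$. Feasibility forces $D_1(k)=0$, so $c_j\ge c_1>k$ for all $j$. Let $i$ be a least healthy node. For $t<h_i\le k$, all demands vanish, so $t$ is not tight. For $t\ge h_i$, we have $D_i(t)\ge1$. Thus the sequence may begin with $i$.

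*Case 2: (3) fails.* Suppose some tight time has $D_1(t)=0$, and take the least such $t$. Then $t<c_1$, so $D_j(s)=f_j(s)$ for all $j$ and all $s\le t$. By Lemma 2(a), at most $r$ of the values $f_j(t)$ are positive. If $t>r$, (F2) gives $\sum_jf_j(t-r)\ge t-r$, which contradicts the choice of $t$.

Hence $t\le r$, and (F2) gives $f_j(t)\le1$ for all $j$. Exactly $t$ nodes therefore have $h_j\le t$, and node $1$ is not among them. Then (3) holds with $k=t$, a contradiction. Thus the sequence may begin with node $1$.

After the first action, no node of $\mathcal Z$ has failed, and each remaining node $j$ can be repaired within $c_j-1$ further steps by a common sequence. The sum of a minimal plan has therefore decreased. The scaled health values of the live nodes still differ by multiples of $a$. By induction on that sum, the policy repairs $\mathcal Z$.

By the first paragraph and Lemma 3, a set is repairable exactly when its decreasing order passes. If some set of $x'$ nodes is repairable, then so is the set of the $x'$ healthiest nodes, because raising health never hurts. The remaining claims follow. ∎

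**Example 2.** Let $\Delta_{dec}=0.05$, $\Delta_{inc}=0.1$ and $v_0=(0.95,0.95,0.8,0.05)$. Then $H=20$ and $h=(19,19,16,1)$. The threshold policy begins with the nodes $4,1,2,4,2$. This repairs nodes 1 and 2 and leaves scaled health values $(11,2)$. Alternating would repair these two nodes, so the policy repairs all four.

No non-jumping sequence does so. It would have to spend ten steps on node 4, leaving $(9,9,6)$, after which every order loses a node. Least-healthy-first also fails. While all four nodes are live, their total falls from $55$ by one per step, so the targeted node cannot reach $20$.

### C. An approximately optimal policy for arbitrary health values

**Corollary 1.** Suppose the weights are equal and at most $x^*$ nodes can be repaired, with $x^*$ attained. Round each initial health value down to a multiple of $\Delta_{inc}+\Delta_{dec}$, and discard nodes rounded to zero. Apply to the original instance the sequence that Theorem 2 gives for the rounded one. This repairs at least $x^*-r-1$ nodes. It repairs at least $x^*-1$ nodes if
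$$
(2r+1)\Delta_{dec}\le v_0^j<1-r\Delta_{inc}\quad\text{for all }j. \tag{4}
$$

*Proof.* Take a sequence that repairs a set $\mathcal Z$ of size $x^*$. A node of $\mathcal Z$ that is not targeted in the first $r+1$ steps then has scaled health $h_j-r-1$, which is below its rounded value. The rest of the sequence repairs all such nodes, so they form a repairable set in the rounded instance. This gives the first bound.

Under (4), we show that the first $r+1$ steps can all go to one node. Take a minimal plan for $\mathcal Z$, and let $i$ have the smallest $c_i$. By (1) and (4), $g_i(c_i)\ge r+1$. In the proof of Lemma 1, execute the first $r+1$ tasks of $i$ first.

For $t\ge c_i$, at most $t-r-1$ remaining tasks are due by $t$. For $t<c_i$, the total demand is zero if $t<2r+1$. Otherwise, by Lemma 2(a), it is at most
$$
r\left(1+\frac{t-2r-1}{a}\right)\le t-r-1 .
$$
So the remaining tasks can be executed on time from $t_0=r+1$. ∎

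For fixed health values and a fixed ratio, (4) holds once the rates per step are small enough.

### D. Optimal sequencing for heterogeneous weights and a fixed ratio

**Theorem 3.** Let $\rho=n_1/n_2$ for positive integers $n_1,n_2$, and let the weights be nonnegative integers with sum $W$. For arbitrary initial health values, a maximum-weight repairable set and a feasible plan for it can be computed in time $N^{O(n_1^2)}$ times a polynomial in $W$ and the input length.

*Proof.* The functions $f_j$ and $g_j$ depend on $h_j$ only through the pair
$$
\big(\lceil n_2h_j\rceil,\ \lceil n_2(H-h_j)\rceil\big).
$$
Give all nodes with the same pair the health of one of them. This does not change the feasible plans. On an interval of length $\rho r$, each coordinate is monotone and takes at most $n_1r+1$ values. Such an interval therefore contains at most $2n_1r+1$ distinct scaled health values. Rank the nodes of each health value by decreasing weight.

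We build orders from the last node to the first. Call the addition of a node $j$ to a set $\mathcal Y$ *allowed* if $j$ is the highest-ranked node of its health value outside $\mathcal Y$, and
$$
h_j>\max_{i\in\mathcal Y}h_i-\rho r\qquad\text{or}\qquad h_j<\theta(\mathcal Y\cup\{j\}). \tag{5}
$$
Here the maximum over the empty set is $-\infty$.

Some optimal set has a passing order built from $\emptyset$ by allowed additions. To see this, sort a minimal plan of an optimal set, and consider $j=j_k$ and $\mathcal Y=\mathcal Y_k$. If $c_j<h_j$, Lemma 2(b) gives the first alternative in (5). Otherwise $h_j\le c_j<\theta(\mathcal Y\cup\{j\})$ by Lemma 2(a). Substituting nodes of equal health enforces the ranking without lowering the weight.

Define the *signature* of $\mathcal Y$ to consist of:

- its size and its weight;
- the multiset of its $\min(r+1,|\mathcal Y|)$ smallest health values;
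- the multiset of its health values above $\max_{i\in\mathcal Y}h_i-\rho r$.

Since $r\le n_1$, there are at most $(W+1)N^{O(n_1^2)}$ signatures.

The signature determines $F_{\mathcal Y}$, $\theta(\mathcal Y)$, and which health values satisfy (5). For each such value, it also determines how many nodes of $\mathcal Y$ have that value. In the first alternative this count is read from the upper multiset. In the second it is read from the lower multiset, because $\theta(\mathcal Y\cup\{j\})\le\theta(\mathcal Y)$. For sets built by allowed additions, this count identifies the next node of that value. Thus the signature determines the allowed additions and the signatures they produce.

We obtain an acyclic graph on the reachable signatures. Its paths from the signature of $\emptyset$ correspond exactly to sequences of allowed additions. Traversing an arc backward corresponds to one step of (2), which depends only on the arc and the current value of $K$.

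For each starting vertex with $F(t)\le t$ for all $t$, set $K=0$ and propagate backward, keeping the least $K$ at each vertex. By monotonicity of the recursion, we reach the signature of $\emptyset$ exactly when some path gives a passing order. Choose a successful starting vertex of largest weight. Lemma 3 supplies the feasible plan and bounds the cost of each step. ∎

The control sequence is generated from the plan by Lemma 1. The case $n_1=1$ includes the setting of [1, Cor. 2], with no condition on the health values.

Large weights can be handled by the usual knapsack scaling [11]. Replacing $w^j$ by $\lfloor Nw^j/(\epsilon w_{max})\rfloor$ loses at most $\epsilon w_{max}$, and every single node is repairable. For fixed $n_1$, this gives a fully polynomial approximation scheme.

**Remark 1.** Theorem 5 of [1] is also stated for heterogeneous rates, with the rule of targeting the least value of $v^j_t-\Delta^j_{dec}$. In that generality it needs a correction. Take $v_0=(0.03,0.15,0.15)$, deterioration rates $(0.01,0.1,0.1)$, and all repair rates $0.5$. The hypotheses of that theorem hold. Its rule starts with node 1 and loses a node, whereas cycling through $2,3,1$ repairs all three.

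Cycling gives a correct version. Every repairable set, listed by the time of first targeting, has $v_0^j>(k-1)\Delta^j_{dec}$ for its $k$-th node $j$. Let $\mathcal Z$ have maximum weight among the sets that admit such a listing. If $\Delta^j_{inc}>(|\mathcal Z|-1)\Delta^j_{dec}$ on $\mathcal Z$, cycling through the list is optimal, since each node survives until its first turn and gains a fixed amount per cycle. The additional sum condition of [1, Thm. 5] is not needed.

## V. Hardness for $\Delta_{dec}<\Delta_{inc}<(N-1)\Delta_{dec}$

We reduce from Vertex Cover, which is NP-complete [12]. Let $G$ have vertices $0,\dots,n-1$ and $E$ edges, and let $1\le\kappa\le n$. Put $T=E+3$, $M=2n+1$ and $\nu=MT$.

We write the requirements on a cover $X$ as $\sum_{i\in X}\alpha_{\ell,i}\le\beta_\ell$ for $1\le\ell\le T-1$:

- For $\ell=1$, all coefficients are $-1$, and $\beta_1=-\kappa$.
- For $2\le\ell\le T-2$, the coefficients are $-1$ on the endpoints of edge $\ell-1$ and $0$ elsewhere, and $\beta_\ell=-1$.
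- For $\ell=T-1$, all coefficients are $1$, and $\beta_{T-1}=\kappa$.

Also put $\alpha_{0,i}=\alpha_{T,i}=0$.

Create $\nu$ *core nodes*, each with a size $q_j\ge0$ and a threshold $d_j$:

| Nodes | Index | Size | Threshold |
|---|---|---|---|
| Low nodes of vertex $i$ | $s=1,\dots,T-1$ | $2s$ | $(2i+1)B-1$ |
| High nodes of vertex $i$ | $s=0,\dots,T$ | $2s+\alpha_{s,i}$ | $(2i+2)B-1$ |
| Checkpoints | $\ell=1,\dots,T$ | $0$ | $2nB+\delta_\ell$ |

Here $Q$ is the sum of all sizes and $B=Q+2\nu^2+1$. Within each row, sizes are nondecreasing in the index.

To define $\delta_\ell$, put
$$
e_k=k+\lfloor k/M\rfloor,\qquad R_k=\sum_{l<k}e_l,\qquad \mu_\ell=\sum_{i=0}^{n-1}\left(\sum_{s=1}^{\ell}2s+\sum_{s=0}^{\ell-1}(2s+\alpha_{s,i})\right).
$$
Let $\delta_\ell=\mu_\ell+\beta_\ell+R_{\ell M-1}$ for $\ell<T$, and $\delta_T=B-1$. We have $|\beta_\ell|\le n$, $\mu_1=2n$, $\mu_{\ell+1}-\mu_\ell\ge2n$, $\mu_{T-1}+n\le Q$ and $R_\nu\le2\nu^2$. Hence
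$$
0\le\delta_1\le\dots\le\delta_T=B-1 .
$$

Let $\rho=MB$, so that $0\le d_j<\rho$. Core node $j$ will have scaled distance from full health
$$
b_j=\rho(\rho+B+q_j)-d_j .
$$
For an order $j_0,\dots,j_{\nu-1}$ of the core nodes, define $S_0=0$ and
$$
S_{k+1}=S_k+\lceil(S_k+b_{j_k})/\rho\rceil .
$$
These are the repair times of the non-jumping sequence, provided no node fails. Put $S^*=\nu(\rho+B)+Q+R_\nu$.

**Lemma 4.** Some order has $S_\nu\le S^*$ if and only if $G$ has a vertex cover of size $\kappa$.

*Proof.* Say that position $k$ has *level* $k\bmod M$ and lies in *round* $\lfloor k/M\rfloor+1$. Call its node *late* if $(S_k\bmod\rho)>d_{j_k}$. Then
$$
S_{k+1}-S_k=\rho+B+q_{j_k}+\lfloor S_k/\rho\rfloor+\mathbf 1[j_k\text{ is late}].
$$
Let $o_k$ be the sum of $R_k$, the sizes before position $k$, and the number of late nodes before position $k$. Then $0\le o_k\le Q+2\nu^2<B$. Induction on $k$ gives
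$$
S_k=k(\rho+B)+o_k,\qquad\lfloor S_k/\rho\rfloor=e_k,\qquad S_k\bmod\rho=(k\bmod M)B+o_k .
$$
Thus $S_\nu\le S^*$ exactly when no node is late. A low node of vertex $i$ is on time exactly at levels at most $2i$, and a high node exactly at levels at most $2i+1$. At level $2n$, checkpoint $\ell$ is on time exactly when $o_k\le\delta_\ell$.

Suppose no node is late. The $T$ positions of level $2n$ must hold the $T$ checkpoints. Counting downward, levels $2i$ and $2i+1$ must hold exactly the $2T$ nodes of vertex $i$. All $T$ positions of level $2i+1$ hold high nodes, so level $2i$ holds a high node in exactly one round $\tau_i$.

Let $X_\ell=\{i:\tau_i\le\ell\}$, and fix $\ell<T$. If $i\notin X_\ell$, the first $\ell$ rounds contain $\ell$ low and $\ell$ high nodes of vertex $i$. If $i\in X_\ell$, they contain $\ell-1$ low and $\ell+1$ high nodes. The total size in these rounds is therefore at least
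$$
\mu_\ell+\sum_{i\in X_\ell}\alpha_{\ell,i}, \tag{6}
$$
with equality if each kind of node is used in order of its index.

One of the checkpoints $1,\dots,\ell$ lies in round $\ell$ or later. Since $o_k$ and $\delta_\ell$ are nondecreasing, it follows that $o_{\ell M-1}\le\delta_\ell$. With (6), this gives $\sum_{i\in X_\ell}\alpha_{\ell,i}\le\beta_\ell$. In particular,
$$
X_1\subseteq\dots\subseteq X_{T-1},\qquad |X_1|\ge\kappa\ge|X_{T-1}| .
$$
All these sets thus coincide and have size $\kappa$. The remaining inequalities show that this set covers every edge.

Conversely, given a cover $X$ of size $\kappa$, take $\tau_i=1$ for $i\in X$ and $\tau_i=T$ otherwise. Place the nodes at the levels just described, using each kind in order of its index. The low and high nodes are on time. Equality holds in (6), so the checkpoints are on time too. ∎

**Theorem 4.** Deciding whether all nodes can be repaired is strongly NP-hard, even when the rates are homogeneous, $\rho$ is an integer with $1<\rho<N-1$, and (4) holds. Hence Problem 1 is strongly NP-hard under these conditions with equal weights.

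*Proof.* Add $\rho+1$ *guard nodes* to the core nodes. Put
$$
b=\max_jb_j+\rho^2,\qquad\Gamma=S^*+\left\lceil\frac{S^*+b}{\rho}\right\rceil+\rho,\qquad H=\Gamma+b .
$$
Each guard has scaled health $\Gamma$. Core node $j$ has scaled health $H-b_j\ge\Gamma+\rho^2$. The rates are $\Delta_{dec}=1/H$ and $\Delta_{inc}=\rho/H$.

All these integers, and $N=\nu+\rho+1$, are polynomially bounded in the size of $G$. We have $r=\rho$. Condition (4) holds because $\Gamma\ge2\rho+1$ and every $b_j>\rho^2$. By Lemma 4, it suffices to show that $\mathcal V$ is repairable exactly when some order has $S_\nu\le S^*$.

Given such an order, repair the core nodes in that order and then one guard. This ends by time $\Gamma-\rho$, before any node can fail. The other $\rho$ guards then have scaled health at least $\rho$. Target them cyclically. Each survives until its first turn and gains at least one unit per cycle, so all are repaired.

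Conversely, take a minimal plan for $\mathcal V$. By Lemma 2(a) at time $\Gamma$, some guard $j$ has $c_j<\Gamma=h_j$. By Lemma 2(b), every core node $i$ then has $c_i<c_j$.

Let $K$ be the sum of $g_i(c_i)$ over the core nodes. Feasibility at time $c_j$ and (1) give $g_j(c_j)\ge\lceil(K+b)/\rho\rceil$. Each other guard has demand at least one at time $\Gamma$. Therefore
$$
K+\left\lceil\frac{K+b}{\rho}\right\rceil+\rho\le\Gamma ,
$$
which implies $K\le S^*$.

Order the core nodes as $j_0,\dots,j_{\nu-1}$ by nondecreasing $c_i$, and let $L_k=\sum_{l<k}g_{j_l}(c_{j_l})$. Feasibility at time $c_{j_k}$ and (1) give
$$
L_{k+1}\ge L_k+\lceil(L_k+b_{j_k})/\rho\rceil .
$$
By induction, $S_k\le L_k$. Hence $S_\nu\le L_\nu=K\le S^*$. ∎

## VI. Conclusion

With homogeneous rates and equal weights, Problem 1 is solvable in polynomial time for each fixed rational ratio of the rates, and is strongly NP-hard when the ratio is part of the input. Explicit optimal policies exist when $\Delta_{dec}\ge\Delta_{inc}$, and for every ratio when the initial health values differ by multiples of $\Delta_{inc}+\Delta_{dec}$.

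Several questions remain. The exponent in Theorem 3 depends on the numerator of $\rho$, and we do not know whether a bound on $\rho$ alone suffices. We have not determined the complexity when $\rho$ is unbounded and every $1-v_0^j$ is a multiple of $\Delta_{inc}$. It is also open whether a constant additive loss can be achieved in polynomial time without (4).
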